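# Instance-Optimal Federated System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $M$ clients observes linear dynamical systems that differ by at most $\epsilon$. Wang, Toso and Anderson (2022) bounded the error of pooled least squares in this setting, with constants that can grow exponentially in the rollout length. We determine the best achievable error for every fleet, up to a universal constant. Our estimator uses one round of communication, and a finite-sample local minimax lower bound matches it. No stability or conditioning assumption is needed. In particular, with unit variances, $n$ states, $p$ inputs and $\bar N$ rollouts of length $T$ in total, the error is $\mathcal O(\epsilon+\sqrt{(n+p)/(\bar NT)})$ for all system matrices. Pooled least squares can have constant error however small $\epsilon$ is. A second algorithm covers clients that hold as little as one rollout.

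## 1 Introduction

The accuracy of an identified model is limited by the number of experiments one can run. A client that belongs to a fleet of similar systems can also draw on the experiments of the others. This lowers the statistical error, but it introduces a bias because the other systems are not the same.

Wang, Toso and Anderson (2022) formulated this problem as federated system identification. Their main theorem bounds the error of pooled least squares by a noise term plus $9\epsilon\kappa$, where $\kappa$ is a condition number of the state-input covariances. The noise term also depends on conditioning. In a dynamical system the conditioning is produced by the unknown dynamics, and one unstable mode can make both terms exponentially large in $T$.

We address two questions: i) *For a given fleet, what is the smallest error that any estimator can guarantee?* ii) *Can a federated algorithm attain it without knowing how similar the systems are?*

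### Contributions

- **Optimal error for every fleet:** We bound the error by a universal multiple of a modulus $\omega_i$ (Theorem 2). No estimator does better than $\omega_i/28$ on a finite set of nearby fleets (Theorem 3). The clients' covariances may be ill-conditioned and need not commute.
- **Improved explicit rates:** The modulus is never larger than a constant times the earlier bound. It replaces $\kappa$ by $\min\{\kappa,\sqrt\kappa\}$, and it also satisfies a bound with no condition number (Corollary 4).
- **Adaptation and computation:** Not knowing $\epsilon$ adds only an iterated logarithm to the dimension factor. The exact server step is exponential in the dimension. A semidefinite program attains all the explicit rates, and attains the modulus with $\epsilon$ inflated by $\mathcal O(\sqrt{\log M})$ (Proposition 5).
- **Few rollouts:** A time-reversed federated averaging scheme needs no minimum number of rollouts per client (Theorem 6).

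**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $d=n+p$. The constants $C,c>0$ are universal. Let $\mathcal N_k$ be a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. Then $\|U\|\le2\max_{v\in\mathcal N_k}\|Uv\|$ and $\|y\|\le 2\max_{v\in\mathcal N_k}\langle v,y\rangle$.

## 2 Related Work

**System identification:** For many rollouts of a single system, see Dean et al. (2020), Tu et al. (2022) and the instance-specific bounds of Zhou and Tu (2026). These works have no heterogeneity, and we claim nothing new for the statistical rate at $\epsilon=0$ with many rollouts. The closest heterogeneous result after Wang et al. (2022) is that of Xin et al. (2023). They treat weighted least squares with one auxiliary system and sub-Gaussian noise. Their noise term decays with $T$ for stable systems, while their bias term scales with the trace of a Gramian. Other works assume more structure, such as a shared basis (Modi et al., 2021) or clusters (Toso et al., 2023; Ali et al., 2026).

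**Multi-task learning:** For well-conditioned tasks with independent data, the minimax rate is of the form $\min\{\epsilon+\sqrt{d/\bar N},\sqrt{d/N_i}\}$ (Duan and Wang, 2023). Chakraborty and Maity (2026) allow a different radius for each source, with each source's precision described by a scalar. Kim (2026) removes eigenvalue lower bounds for prediction error, at the cost of a balancedness constant whose optimal role is not determined. Lei et al. (2021) study near-minimax linear estimators with one source. To our knowledge, no earlier result gives matching bounds with universal constants for many clients with general covariances.

**Techniques:** We use several existing ideas.

- The duality between a modulus of continuity and linear estimation is due to Donoho (1994).
- Recovering a parameter from finitely many linear tests follows Juditsky and Nemirovski (2020). The dyadic scale is in the spirit of Lepski (1990).
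- Gaussian rounding of the semidefinite program follows the approach of Nemirovski et al. (1999).
- Averaging per-period regressions goes back to Fama and MacBeth (1973). Deshpande et al. (2018) use predictable weights to remove bias.
- Processing a trajectory backwards is due to Kowshik et al. (2021). Chang and Shahrampour (2022) apply it to networks of identical systems.

## 3 Centralized System Identification

Consider first one system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1. \tag{1}$$
Here $x_0\sim\mathcal N(0,\sigma_x^2I_n)$, $u_t\sim\mathcal N(0,\sigma_u^2I_p)$ and $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ are independent, with positive variances and $n,p\ge1$. We observe $N$ independent rollouts.

Put $\Theta=[A\ \ B]$, $z_t=(x_t,u_t)$ and $\Sigma_t=\mathbb E z_tz_t^\top$. Then
$$\Sigma_t=\operatorname{diag}(\operatorname{Cov}(x_t),\sigma_u^2I_p)\succeq\min\{\sigma_x^2,\sigma_u^2,\sigma_w^2\}I_d .$$
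The *information matrix* is $\Gamma=N\sigma_w^{-2}\sum_{t<T}\Sigma_t$.

### 3.1 A Centered Least-Squares Procedure

Ordinary least squares is in general biased for (1), and averaging over clients does not remove that bias. We use an estimator whose error is a sum of conditionally centered Gaussians.

Set aside $\tilde N=\lfloor N/2\rfloor$ *pilot* rollouts. Let the columns of $Z_t$, $X_{t+1}$ and $W_t$ be the vectors $z_t$, $x_{t+1}$ and $w_t$ of the remaining rollouts. A tilde marks the corresponding pilot matrices. With $S_t=Z_tZ_t^\top$, $\tilde S_t=\tilde Z_t\tilde Z_t^\top$ and $\tilde S=\sum_t\tilde S_t$, define
$$H_t=Z_t^\top S_t^{-1}\tilde S_t\tilde S^{-1},\qquad \hat\Theta=\sum_{t<T}X_{t+1}H_t,\qquad V=2700\,\hat\sigma^2\tilde S^{-1}, \tag{2}$$
where
$$\hat\sigma^2=\frac{\|\tilde X_1(I-\tilde Z_0^\top\tilde S_0^{-1}\tilde Z_0)\|_F^2}{n(\tilde N-d)}.$$
Since $\sum_tZ_tH_t=I$, we have
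$$\hat\Theta-\Theta=\sum_{t<T}W_tH_t. \tag{3}$$
The matrix $H_t$ depends only on $Z_t$ and the pilot data. The matrix $V$ depends only on the pilot data.

**Lemma 1.** *Let $\ell\ge3$ and $N\ge8d+16\ell$. With probability at least $1-2Te^{-\ell}$,*
$$\sigma_w^2\sum_tH_t^\top H_t\preceq V\qquad\text{and}\qquad\Gamma^{-1}\preceq V\preceq700^2\,\Gamma^{-1}.$$

The Appendix contains the proofs of all numbered results. Constants have not been optimized.

## 4 Federated System Identification

Each client $j\in[M]$ independently observes $N_j$ rollouts of (1), with matrices $\Theta^{(j)}=[A^{(j)}\ \ B^{(j)}]$ and standard deviations $\sigma_{j,x},\sigma_{j,u},\sigma_{j,w}$. Its covariances are $\Sigma_t^{(j)}$ and its information matrix is $\Gamma_j$. Let $\bar N=\sum_jN_j$ and $\bar\sigma=\max_j\sigma_{j,w}$, and let $\underline\sigma$ be the smallest of the $3M$ standard deviations.

**Assumption 1** (Wang et al., 2022). *For all $i,j\in[M]$, $\|A^{(i)}-A^{(j)}\|\le\epsilon$ and $\|B^{(i)}-B^{(j)}\|\le\epsilon$.*

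To state the earlier theorem, put
$$\Psi_j=N_j\sum_t\Sigma_t^{(j)},\qquad\lambda=\lambda_{\min}\Big(\sum_j\Psi_j\Big),\qquad\kappa_i=\frac1\lambda\sum_{j\ne i}N_j\sum_t\|\Sigma_t^{(j)}\|.$$
Theorem 1 of Wang et al. (2022) requires
$$N_j\ge8d+16\log(2MT/\delta)\quad\text{for all }j, \tag{4}$$
as well as $N_j\ge n\log((2n+p)T/\delta)$. It shows that, with probability $1-2\delta$, the pooled least-squares error for client $i$ is at most
$$\frac{C\sqrt{d\log((2n+p)T/\delta)}}{\lambda}\sum_t\Big(\sum_jN_j\sigma_{j,w}^2\|\Sigma_t^{(j)}\|\Big)^{1/2}+9\epsilon\kappa_i. \tag{5}$$

We treat the two system matrices separately. Let $F$ stand for $A$ or $B$, and let $k$ be its number of columns. Let $G_j$ be the corresponding $k\times k$ diagonal block of $\Gamma_j$, and put $D=n+k+\log(1/\delta)$. Define
$$\omega_i(\epsilon,D)=\max\Big\{\|v_i\|\ :\ v_1,\dots,v_M\in\mathbb R^k,\ \ \sum_jv_j^\top G_jv_j\le D,\ \ \max_j\|v_j-v_i\|\le\epsilon\Big\}. \tag{6}$$
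This is how far client $i$'s model can move undetected when the other clients may adjust by $\epsilon$ to hide the change.

**Theorem 2.** *Suppose that Assumption 1 and (4) hold, with $0<\delta\le1/16$. Fix $i\in[M]$. Each of the following holds with probability at least $1-2\delta$, for both $F=A$ and $F=B$.*

*(a) If $\epsilon$ is known, the output $\check F$ of Algorithm 1 satisfies*
$$\|\check F-F^{(i)}\|\le C\,\omega_i(\epsilon,D).$$

*(b) If $\epsilon$ is unknown, it satisfies*
$$\|\check F-F^{(i)}\|\le C\,\omega_i\big(\epsilon,\ D+\log(11+\log_2\gamma_i)\big),\qquad\gamma_i=\frac{\lambda_{\min}(\sum_jG_j)}{\lambda_{\min}(G_i)}.$$

Neither version needs the noise variances. The next theorem shows that part (a) is sharp at every fleet.

**Theorem 3.** *Fix a fleet satisfying the hypotheses of Theorem 2, a client $i$, and $F\in\{A,B\}$. There is a finite set $\mathcal H$ of fleets, containing the given one and differing from it only in the matrices $F^{(j)}$, with the following properties.*

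1. *Each member satisfies Assumption 1 with $2\epsilon$, and its covariances lie between $\frac12\Sigma_t^{(j)}$ and $2\Sigma_t^{(j)}$.*
2. *For every estimator of client $i$'s matrix $F$, even one that knows $\mathcal H$ and sees all raw data, there is a member under which its error is at least $\omega_i(\epsilon,D)/28$ with probability greater than $2\delta$.*

By property 1, the modulus of each member at radius $2\epsilon$ is at most $2\omega_i(\epsilon,D)$. The minimax error over $\mathcal H$ is therefore of order $\omega_i(\epsilon,D)$.

**Corollary 4.** *For both $F=A$ and $F=B$, the modulus $\omega_i(\epsilon,D)$ is at most each of*
$$\min\Big\{\bar\sigma\sqrt{\frac D\lambda},\ \frac{\sqrt{D\,\|\sum_j\sigma_{j,w}^2\Psi_j\|}}{\lambda}\Big\}+\epsilon\min\{\kappa_i,\sqrt{\kappa_i}\}, \tag{7}$$
$$\epsilon+\sqrt{\frac{D}{\sum_j\lambda_{\min}(G_j)}}\ \le\ \epsilon+\frac{\bar\sigma}{\underline\sigma}\sqrt{\frac{D}{\bar NT}}, \tag{8}$$
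$$\sqrt{D/\lambda_{\min}(G_i)}. \tag{9}$$

Bound (7) is at most a universal multiple of (5) on every instance, because $D\le3d\log((2n+p)T/\delta)$ and the square root is subadditive. The right side of (8) does not depend on the system matrices. Bound (9) is the single-client rate, so collaboration never costs more than a constant factor.

The output for one client also serves as a common model. Halving a feasible point of (6) shows that $\omega_i\le\epsilon+2\omega_j$ for every $j$. On the event in Theorem 2(a), $\check F$ is therefore within $C(\epsilon+\min_j\omega_j)$ of all clients simultaneously. For $M\ge2$ we have $\max_i\kappa_i\ge1/2$, so this is again at most a constant times the worst-client value of (5).

### 4.1 The Algorithm

Call $q=(q_1,\dots,q_M)$ a *split* of $v\in\mathbb R^k$ if $\sum_jq_j=v$. A split yields the estimate $\sum_j\hat F^{(j)}q_j$ of $F^{(i)}v$, where $\hat F^{(j)}$ is the relevant block of client $j$'s estimate (2). Let $\hat G_j$ be the inverse of the corresponding diagonal block of $V_j$. The bias and noise of a split are measured by
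$$b(q)=\sum_{j\ne i}\|q_j\|,\qquad\hat s(q)=\Big(\sum_jq_j^\top\hat G_j^{-1}q_j\Big)^{1/2}.$$

The server uses a family $\mathcal Q$ of at most $5^k\Lambda$ splits, with ties broken by a fixed measurable rule.

- **Known $\epsilon$:** Set $\Lambda=1$. For each $v\in\mathcal N_k$, include a split of $v$ that minimizes $\epsilon b(q)+\sqrt D\,\hat s(q)$.
- **Unknown $\epsilon$:** Let $s_r=2^{-r}\lambda_{\min}(\hat G_i)^{-1/2}$. Let $r=0,\dots,\Lambda-1$ be the nonnegative integers with $s_r\ge\lambda_{\min}(\sum_j\hat G_j)^{-1/2}$. For each such $r$ and each $v\in\mathcal N_k$, include a split of $v$ that minimizes $b(q)$ subject to $\hat s(q)\le s_r$. The split $q_j=\hat G_j(\sum_l\hat G_l)^{-1}v$ is always feasible.

> **Algorithm 1** (target client $i$)
>
> 1. *Client side:* each client $j$ computes $(\hat\Theta^{(j)},V_j)$ from (2) and sends it to the server.
> 2. *Server side:* for each $F\in\{A,B\}$, form $\mathcal Q$, set $\hat D=D+\log\Lambda$, and solve
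> $$\min_{F_1,\dots,F_M}\ \max_j\|F_j-F_i\|\quad\text{subject to}\quad\Big\|\sum_j(\hat F^{(j)}-F_j)q_j\Big\|\le4\sqrt{\hat D}\,\hat s(q)\ \ \text{for all }q\in\mathcal Q. \tag{10}$$
> 3. Return $\check F=F_i$.

Thus the server selects the least heterogeneous fleet that passes all the tests. Program (10) is convex, and $F_j=\hat F^{(j)}$ is feasible. Its minimum is attained because the objective and constraints are norms of affine images of the variables.

The size of (10) is exponential in $k$. For known $\epsilon>0$ and $M\ge2$ there is a polynomial-size alternative. Given a probability vector $(\pi_j)_{j\ne i}$, put
$$K_i=\hat G_i,\qquad K_j=\Big(\hat G_j^{-1}+\frac{\epsilon^2}{D\pi_j}I\Big)^{-1}\ \ (j\neq i),\qquad K=\sum_jK_j,$$
with $K_j=0$ when $\pi_j=0$. Choose $\pi$ to maximize $\lambda_{\min}(K)$. Since $K_j=\hat G_j-\hat G_j(\hat G_j+D\pi_j\epsilon^{-2}I)^{-1}\hat G_j$, Schur complements turn this into a semidefinite program.

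**Proposition 5.** *Under the hypotheses of Theorem 2, the following holds with probability at least $1-2\delta$, for both $F=A$ and $F=B$. The estimate $\sum_j\hat F^{(j)}K_jK^{-1}$ has error at most $C\,\omega_i(2\epsilon\sqrt{\log(2M)},D)$. Its error is also at most $C$ times each of (7), (8) and (9).*

### 4.2 Clients with Few Rollouts

When (4) fails, a client may be unable to identify its system alone. We then use federated averaging with a time-reversed local pass. Choose
$$\chi\ge\max\Big\{1,\ \max_j\frac{\sum_t\operatorname{tr}\Sigma_t^{(j)}}{\underline\sigma^2N_jT^2}\Big\},\qquad\eta_j=\frac1{4\chi\underline\sigma^2N_jT}.$$
Client $j$ lists its $L_j=N_jT$ transitions $(z_m,y_m)$ in time order, one rollout after another, where $y_m$ is the next state. In each round it starts from the server's model and performs
$$\Theta\leftarrow\Theta+\frac{\eta_j\,(y_m-\Theta z_m)z_m^\top}{1+\eta_j\|z_m\|^2},\qquad m=L_j,L_j-1,\dots,1. \tag{11}$$
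The server averages the results with weights $N_j/\bar N$. Let $\bar\Theta_R$ be its model after $R$ rounds.

**Theorem 6.** *Let Assumption 1 hold, with arbitrary $N_j\ge1$, $T\ge1$ and $0<\delta\le1/16$. Suppose that $\bar N/\max_jN_j\ge C\chi\log(d/\delta)$. With probability at least $1-\delta$, for all $i$ and $R$,*
$$\|\bar\Theta_R-\Theta^{(i)}\|\le e^{-cR/\chi}\|\bar\Theta_0-\Theta^{(i)}\|+C\bigg(\frac{\bar\sigma}{\underline\sigma}\sqrt{\frac{d+\log(1/\delta)}{\bar NT}}+\epsilon\sqrt\chi\bigg).$$

For example, suppose that all variances equal one, each client has one rollout, and $\operatorname{tr}\Sigma_t^{(j)}\le T$. Then we can take $\chi=1$, and $M\ge C\log(d/\delta)$ clients achieve error $\mathcal O(\epsilon+\sqrt{(d+\log(1/\delta))/(MT)})$.

## 5 Examples

**An unstable mode.** Take unit variances, $M\ge2$, equal $N_j$, $B^{(j)}=0$ and $A^{(j)}=\operatorname{diag}(2,\theta_j)$ with $\theta_j\in[0,\epsilon]$. Then $\lambda=\bar NT$ and $\|\Sigma_{T-1}^{(j)}\|\ge4^{T-1}$. The two terms of (5) are at least of order $2^T/(T\sqrt{\bar N})$ and $\epsilon4^T/T$. In contrast, (8) is at most $\epsilon+\sqrt{D/(\bar NT)}$.

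**Pooled least squares itself can fail.** Take $n=T=2$, $p=1$, $\sigma_x=\sigma_w=1$, a common $\sigma_u\ge1$, and
$$A^{(j)}=\begin{bmatrix}\theta_j&0\\0&0\end{bmatrix},\qquad B^{(j)}=\begin{bmatrix}1\\\theta_j\end{bmatrix}.$$
Here $\epsilon\le1$, and the $\theta_j\in[0,\epsilon]$ are not all equal. Put $c_j=(-\theta_j,1)^\top$, so that $c_j^\top B^{(j)}=0$. Write $u_t=\sigma_ug_t$, and let $\sigma_u\to\infty$ with $x_0,g_t,w_t$ fixed.

Consider the incorrect first row $\phi=(0,1,1)$ for $\Theta$. Its residuals are $(w_t)_1-c_j^\top x_t$, which do not depend on $\sigma_u$. Let $Z$ collect all the regressors. The matrix $ZZ^\top/\sigma_u^2$ converges almost surely to a positive definite limit, because the limiting regressors span the input axis and two independent vectors $B^{(j)}$.

The first row of the pooled estimate differs from $\phi$ by at most the norm of the residual vector divided by $\lambda_{\min}(ZZ^\top)^{1/2}$. It therefore converges to $\phi$. Hence $\bar A_{12}\to1$, although $A^{(j)}_{12}=0$ for every client. This happens for every $\epsilon\in(0,1]$ and every sample size, and the argument is unchanged for fixed positive client weights. Algorithm 1 has error $\mathcal O(\epsilon+\sqrt{D/\bar N})$ uniformly in $\sigma_u$.

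**The square root in (7) is necessary.** In the last example take $M=2$, $N_1=N_2=N$ and $(\theta_1,\theta_2)=(0,\epsilon)$. For $F=A$ we have $c_j^\top G_jc_j\le5N$. The point $v_j=\sqrt{D/(10N)}\,c_j$ is feasible in (6), so $\omega_i\ge\sqrt{D/(10N)}$.

The matrix $\sum_jB^{(j)}B^{(j)\top}$ has determinant $\epsilon^2$ and trace at most $3$. As $\sigma_u\to\infty$, this gives $\liminf\lambda/\sigma_u^2\ge N\epsilon^2/3$ and $\limsup\kappa_i\le9/\epsilon^2$. Now let $\epsilon\to0$ and apply Theorem 3. No estimator can guarantee $C(\bar\sigma\sqrt{D/\lambda}+\epsilon\kappa_i^a)$ on all fleets with $0\le a<1/2$. In particular, the pooled noise rate plus $\mathcal O(\epsilon)$ is unattainable.

## 6 Conclusions

Under the sampling condition (4), the modulus (6) gives the local minimax error of federated system identification up to a universal constant. Pooled least squares does not attain this error, while one exchange of suitable local estimates does.

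Our analysis assumes isotropic Gaussian noise, and its constants are large. We do not know whether a polynomial-time method can avoid the factor $\sqrt{\log M}$ in Proposition 5. Theorem 6 needs a bound on the state energy to set its step size, and we do not claim that it is optimal for every fleet.

## 7 Appendix

### 7.1 Proof of Lemma 1

We use Corollary 5.35 of Vershynin (2010). For an $m\times r$ standard Gaussian matrix with $m\ge r$, all singular values lie within $\sqrt r+s$ of $\sqrt m$, except with probability $2e^{-s^2/2}$. Take $s^2=2(\ell+\log3)\le2.8\ell$.

Since $N\ge64$, each half contains between $0.49N$ and $0.51N$ rollouts. By Cauchy–Schwarz,
$$(\sqrt d+s)^2\le\big(\tfrac18+\tfrac{2.8}{16}\big)(8d+16\ell)\le0.3N.$$
Applying the singular value bound to $\Sigma_t^{-1/2}Z_t$ and $\Sigma_t^{-1/2}\tilde Z_t$ gives
$$\tfrac N{45}\Sigma_t\preceq S_t\preceq2N\Sigma_t,\qquad \tfrac N{45}\Sigma_t\preceq\tilde S_t\preceq2N\Sigma_t. \tag{12}$$

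Let $\nu=n(\tilde N-d)\ge0.365N$. The variable $\sqrt\nu\,\hat\sigma/\sigma_w$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^\nu$. Also
$$(1+s)^2\le\tfrac{3.8}{16}(16+16\ell)\le0.2375N\le0.81^2\nu.$$
The case $r=1$ therefore gives $\sigma_w^2/30\le\hat\sigma^2\le4\sigma_w^2$. These $2T+1$ events fail with total probability at most $2Te^{-\ell}$.

By (12), $S_t^{-1}\preceq90\tilde S_t^{-1}$. Hence
$$\sigma_w^2\sum_tH_t^\top H_t=\sigma_w^2\tilde S^{-1}\Big(\sum_t\tilde S_tS_t^{-1}\tilde S_t\Big)\tilde S^{-1}\preceq90\sigma_w^2\tilde S^{-1}\preceq V.$$
Summing (12) gives $\sigma_w^2\Gamma/45\preceq\tilde S\preceq2\sigma_w^2\Gamma$. Thus $45\,\Gamma^{-1}\preceq V\preceq486000\,\Gamma^{-1}$. ∎

### 7.2 Auxiliary results

Let $s(q)$ be defined like $\hat s(q)$, with $G_j$ in place of $\hat G_j$. Let $\hat\omega_i$ be defined like $\omega_i$, with $\hat G_j$ in place of $G_j$.

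**Lemma 7.** *For any positive definite $G_1,\dots,G_M$, any $\epsilon\ge0$ and any $D>0$,*
$$\sqrt{D/\lambda_{\min}\big(\textstyle\sum_jG_j\big)}\le\omega_i(\epsilon,D)\le\sqrt{D/\lambda_{\min}(G_i)} \tag{13}$$
*and*
$$\omega_i(\epsilon,D)=\max_{\|v\|=1}\ \min_{\sum_j q_j=v}\big[\epsilon b(q)+\sqrt D\,s(q)\big]. \tag{14}$$

*Proof.* For (13), take all the $v_j$ equal to get the lower bound, and use $v_i^\top G_iv_i\le D$ to get the upper bound.

Write $\varphi(q)=\epsilon b(q)+\sqrt Ds(q)$. If $(v_j)$ is feasible in (6) and $q$ is a split of $v$, then
$$\langle v,v_i\rangle=\sum_{j\ne i}\langle q_j,v_i-v_j\rangle+\sum_j\langle q_j,v_j\rangle\le\varphi(q).$$
Taking $v$ parallel to $v_i$ proves "$\le$" in (14).

For the converse, note that $\varphi$ is the support function of the compact convex set
$$\mathcal K=\Big\{(e_j+v_j)_j:\ e_i=0,\ \|e_j\|\le\epsilon,\ \sum_jv_j^\top G_jv_j\le D\Big\}.$$
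The function $\rho(v)=\min_{\sum_j q_j=v}\varphi(q)$ is a norm. Given a unit vector $v$, choose $y$ with $\langle y,v\rangle=\rho(v)$ and $\langle y,\cdot\rangle\le\rho$. Then $\sum_j\langle y,q_j\rangle\le\varphi(q)$ for all $q$, so $(y,\dots,y)\in\mathcal K$. Writing $y=e_j+v_j$ gives a feasible point of (6) with $v_i=y$. Hence $\rho(v)\le\|y\|\le\omega_i(\epsilon,D)$. ∎

**Lemma 8.** *Let $(\mathcal F_t)$ be a filtration. Suppose that each of finitely many $\xi_t$ is $\mathcal F_{t+1}$-measurable and has law $\mathcal N(0,\tau_t^2)$ given $\mathcal F_t$. For constants $s,x>0$,*
$$\mathbb P\Big(\sum_t\xi_t\ge xs,\ \ \sum_t\tau_t^2\le s^2\Big)\le e^{-x^2/2}.$$

*Proof.* With $\theta=x/s$, the variable $\exp(\theta\sum_t\xi_t-\frac{\theta^2}2\sum_t\tau_t^2)$ has mean one. It is at least $e^{x^2/2}$ on the stated event. ∎

Let $\mathcal E$ be the event that Lemma 1 holds for every client, with $\ell=\log(2MT/\delta)$. Under (4) we have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$,
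$$700^{-2}G_j\preceq\hat G_j\preceq G_j,\qquad\hat s\le700\,s,\qquad\hat\omega_i\le700\,\omega_i. \tag{15}$$

**Proposition 9.** *Let $\Lambda\ge1$ and a family $\mathcal Q$ of at most $5^k\Lambda$ nonzero splits be functions of the pilot data. Put $\hat D=D+\log\Lambda$. The probability that $\mathcal E$ holds and*
$$\Big\|\sum_j(\hat F^{(j)}-F^{(j)})q_j\Big\|\le4\sqrt{\hat D}\,\hat s(q) \tag{16}$$
*fails for some $q\in\mathcal Q$ is at most $\delta/2$.*

*Proof.* Condition on the pilot data, and fix $q\in\mathcal Q$ and $a\in\mathcal N_n$. Let $\bar q_j\in\mathbb R^d$ be $q_j$ padded with zeros outside the block $F$. By (3),
$$a^\top\sum_j(\hat F^{(j)}-F^{(j)})q_j=\sum_t\xi_t,\qquad\xi_t=\sum_ja^\top W_t^{(j)}H_t^{(j)}\bar q_j.$$
Let $\mathcal F_t$ be generated by all clients' states and inputs up to time $t$. Given $\mathcal F_t$, the variable $\xi_t$ is centered Gaussian with variance $\sum_j\sigma_{j,w}^2\|H_t^{(j)}\bar q_j\|^2$. On $\mathcal E$ these variances sum to at most $\sum_j\bar q_j^\top V_j\bar q_j=\hat s(q)^2$.

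Apply Lemma 8 with $x=2\sqrt{\hat D}$. A union bound over $a$ and $q$ gives probability at most $5^{n+k}\Lambda e^{-2\hat D}\le\delta^2\le\delta/2$. Passing from the net to the norm costs a factor of two. ∎

### 7.3 Proof of Theorem 2

With probability at least $1-2\delta$, the event $\mathcal E$ holds and (16) holds for both blocks. We work on this event.

The true fleet is feasible in (10), so the minimizer satisfies $\|F_j-F_i\|\le\epsilon$. Put $U_j=F_j-F^{(j)}$. Then $\|U_j-U_i\|\le2\epsilon$. For any $q\in\mathcal Q$ that splits $v$,
$$\|U_iv\|=\Big\|\sum_jU_jq_j+\sum_{j\ne i}(U_i-U_j)q_j\Big\|\le8\sqrt{\hat D}\,\hat s(q)+2\epsilon b(q). \tag{17}$$
Write $\hat\omega=\hat\omega_i(\epsilon,\hat D)$.

(a) By (14), the split chosen for each $v\in\mathcal N_k$ makes the right side of (17) at most $8\hat\omega$. Hence $\|U_i\|\le16\hat\omega$, and (15) gives the claim.

(b) Let $r$ be the largest index in $\{0,\dots,\Lambda-1\}$ with $\sqrt{\hat D}s_r\ge\hat\omega$. It exists by the upper bound in (13). We have $\sqrt{\hat D}s_r\le2\hat\omega$. For $r<\Lambda-1$ this follows from maximality. For $r=\Lambda-1$ it follows from $s_\Lambda<\lambda_{\min}(\sum_j\hat G_j)^{-1/2}$ and the lower bound in (13).

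By (14), each $v\in\mathcal N_k$ has a split $q^*$ with $\epsilon b(q^*)\le\hat\omega$ and $\hat s(q^*)\le\hat\omega/\sqrt{\hat D}\le s_r$. The split $q$ chosen for $(v,r)$ therefore satisfies $\epsilon b(q)\le\hat\omega$ and $\sqrt{\hat D}\hat s(q)\le2\hat\omega$. Now (17) gives $\|U_i\|\le36\hat\omega$.

Finally, (15) gives $\Lambda\le11+\log_2\gamma_i$ and $\hat\omega\le700\,\omega_i(\epsilon,\hat D)$. The modulus is nondecreasing in its second argument, which completes the proof. ∎

### 7.4 Proof of Theorem 3

*Construction.* Let $(v_j)$ attain $\omega=\omega_i(\epsilon,D)$, and put $m=\max\{n,k\}$. For $a$ in the unit ball of $\mathbb R^m$, add to each $F^{(j)}$ the matrix
$$\tfrac17\,a\,v_j^\top\quad\text{if }k\le n,\qquad\qquad\tfrac17\|v_j\|\,e_1a^\top\quad\text{if }k>n,$$
where $e_1$ is the first coordinate vector. The second case occurs only for $F=B$, where each $G_j$ is a multiple of the identity. Let $\Delta_j$ be the resulting change of $\Theta^{(j)}$. In both cases,
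$$\sum_j\operatorname{tr}(\Delta_j\Gamma_j\Delta_j^\top)=\frac{\|a\|^2}{49}\sum_jv_j^\top G_jv_j\le\frac D{49}. \tag{18}$$
The new fleet has heterogeneity at most $\epsilon+2\epsilon/7$. The target matrices for $a$ and $a'$ are at distance $\omega\|a-a'\|/7$.

*The covariances change by at most a factor of two.* Let $\zeta=(x_0,u_0,\dots,u_{T-1},x_T)$ be one rollout of client $j$. Consider the invertible linear map
$$\mathsf L\zeta=\Big(\frac{x_0}{\sigma_{j,x}},\ \Big(\frac{u_t}{\sigma_{j,u}}\Big)_t,\ \Big(\frac{x_{t+1}-\Theta^{(j)}z_t}{\sigma_{j,w}}\Big)_t\Big).$$
Under the original system, $\mathsf L\zeta$ is standard Gaussian, so $\operatorname{Cov}(\zeta)=(\mathsf L^\top\mathsf L)^{-1}$. Define $\mathsf L'$ in the same way for the perturbed system. Taking expectations under the original system,
$$\|(\mathsf L'-\mathsf L)\mathsf L^{-1}\|_F^2=\mathbb E\|(\mathsf L'-\mathsf L)\zeta\|^2=\frac{\operatorname{tr}(\Delta_j\Gamma_j\Delta_j^\top)}{N_j}\le\frac1{49}.$$
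The last step uses (18) and $D\le N_j$, which follows from (4).

Hence $\frac67\|\mathsf Ly\|\le\|\mathsf L'y\|\le\frac87\|\mathsf Ly\|$ for all $y$. The perturbed covariance of $\zeta$ thus lies between $(7/8)^2$ and $(7/6)^2$ times the original one. This proves property 1.

*Testing.* Let $P_a$ be the law of all the data, and let $\Gamma_j'\preceq2\Gamma_j$ be the perturbed information matrices. The chain rule for relative entropy gives
$$\mathrm{KL}(P_a\|P_0)=\tfrac12\sum_j\operatorname{tr}(\Delta_j\Gamma_j'\Delta_j^\top)\le D/49.$$
If $a$ ranges over a $1/2$-separated set, an estimate with error below $\omega/28$ identifies $a$. It therefore suffices to show that every test errs with probability greater than $2\delta$ for some $a$. We use two standard inequalities (Tsybakov, 2009, Chapter 2).

If $m\ge2\log(1/\delta)$, then $m\ge6$ and $D\le2.5m$. Take a maximal $1/2$-separated subset of the unit ball that contains $0$. By comparing volumes, it has at least $2^m$ points. Fano's inequality bounds the worst error probability below by
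$$1-\frac{D/49+\log2}{m\log2}>\frac12.$$

If $m<2\log(1/\delta)$, then $D\le5\log(1/\delta)$. Take $a\in\{0,e_1\}$. The Bretagnolle–Huber inequality bounds the worst error probability below by
$$\tfrac14e^{-D/49}\ge\tfrac14\delta^{1/8}>2\delta,$$
where the last step uses $\delta\le1/16$. ∎

### 7.5 Proof of Corollary 4

By (14), it suffices to exhibit a split of each unit vector $v$.

For (7), restrict the block-diagonal matrices $\Psi_j$ to the block $F$, so that $\Psi_j=\sigma_{j,w}^2G_j$. Restriction does not increase norms or decrease smallest eigenvalues. Put $h=(\sum_j\Psi_j)^{-1}v$ and $q_j=\Psi_jh$. Then $\|h\|\le1/\lambda$ and $\sum_jh^\top\Psi_jh\le1/\lambda$. Therefore
$$s(q)^2=\sum_j\sigma_{j,w}^2h^\top\Psi_jh\le\min\Big\{\frac{\bar\sigma^2}\lambda,\ \frac{\|\sum_j\sigma_{j,w}^2\Psi_j\|}{\lambda^2}\Big\}.$$
Also $b(q)\le\sum_{j\ne i}\|\Psi_j\|\|h\|\le\kappa_i$. By Cauchy–Schwarz,
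$$b(q)\le\sum_{j\ne i}\|\Psi_j\|^{1/2}(h^\top\Psi_jh)^{1/2}\le\sqrt{\kappa_i\lambda}\,\sqrt{1/\lambda}=\sqrt{\kappa_i}.$$

For (8), take $q_j=\lambda_{\min}(G_j)v/\sum_l\lambda_{\min}(G_l)$. Then $b(q)\le1$ and $s(q)^2\le1/\sum_l\lambda_{\min}(G_l)$. Moreover, $\lambda_{\min}(G_j)\ge N_jT\underline\sigma^2/\bar\sigma^2$.

For (9), take $q_i=v$ and all other $q_j=0$. ∎

### 7.6 Proof of Proposition 5

Let $\lambda_\star=\max_\pi\lambda_{\min}(K)$ and $\Omega=\sqrt{2D/\lambda_\star}$. For a unit vector $v$, put $q_j=K_jK^{-1}v$. Omitting indices with $\pi_j=0$, we have $b(q)^2\le\sum_{j\ne i}\|q_j\|^2/\pi_j$. Hence
$$\epsilon^2b(q)^2+D\hat s(q)^2\le D\sum_jq_j^\top K_j^{-1}q_j=D\,v^\top K^{-1}v\le D/\lambda_\star.$$
Apply Proposition 9 to these splits, for $v\in\mathcal N_k$ and $\Lambda=1$. The error in direction $v$ is at most $\epsilon b(q)+4\sqrt D\hat s(q)\le4\Omega$, so the spectral error is at most $8\Omega$. It remains to bound $\Omega$.

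For $j\ne i$, the quantity $y^\top K_jy$ is the minimum over $g$ of $g^\top\hat G_jg+D\pi_j\epsilon^{-2}\|g-y\|^2$. Consequently,
$$\lambda_{\min}(K)=\inf\ \mathbb E\Big[\sum_jg_j^\top\hat G_jg_j+\frac D{\epsilon^2}\sum_{j\ne i}\pi_j\|g_j-g_i\|^2\Big],$$
where the infimum runs over centered jointly Gaussian $(g_j)$, possibly degenerate, with $\mathbb E\|g_i\|^2=1$. The expectation is affine in $\pi$ and linear in the joint covariance, and $\pi$ ranges over a compact convex set. By the minimax theorem, some such $(g_j)$ satisfies $\alpha^2+\beta^2\le2\lambda_\star/D=4/\Omega^2$, where
$$\alpha^2=\frac1D\,\mathbb E\sum_jg_j^\top\hat G_jg_j,\qquad\beta^2=\frac1{\epsilon^2}\max_j\mathbb E\|g_j-g_i\|^2.$$

*Comparison with the modulus.* A centered Gaussian vector with $\mathbb E\|g\|^2\le\tau$ satisfies $\mathbb E e^{\|g\|^2/(4\tau)}\le\sqrt2$, as one sees by diagonalizing its covariance. With $\epsilon'=2\epsilon\sqrt{\log(2M)}$, Jensen's inequality then gives $\mathbb E\max_j\|g_j-g_i\|^2\le\epsilon'^2\beta^2$. By homogeneity of (6),
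$$\|g_i\|^2\le\hat\omega_i(\epsilon',D)^2\Big[\frac1D\sum_jg_j^\top\hat G_jg_j+\frac1{\epsilon'^2}\max_j\|g_j-g_i\|^2\Big].$$
Taking expectations yields $\Omega\le2\hat\omega_i(\epsilon',D)$. The first claim follows from (15).

*Comparison with linear splits.* Suppose that $v\mapsto q(v)$ is a linear choice of splits with $\epsilon b(q(v))+\sqrt D\hat s(q(v))\le\rho\|v\|$. Put $q=q(g_i)$. Each $q_j$ is a centered Gaussian vector, so $\mathbb E\|q_j\|^4\le3(\mathbb E\|q_j\|^2)^2$. Hölder's inequality then gives $(\mathbb E\|q_j\|^2)^{1/2}\le\sqrt3\,\mathbb E\|q_j\|$. By Cauchy–Schwarz,
$$1=\mathbb E\sum_j\langle q_j,g_j\rangle+\sum_{j\ne i}\mathbb E\langle q_j,g_i-g_j\rangle\le\rho\alpha+\sqrt3\,\rho\beta\le4\rho/\Omega.$$
Thus $\Omega\le4\rho$. The three splits in Section 7.5 are linear in $v$, and $\hat s\le700s$. This proves the second claim. ∎

### 7.7 Proof of Theorem 6

Rescaling the data and $\underline\sigma$ together leaves (11) unchanged, so assume $\underline\sigma=1$.

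*Step 1: one local pass.* Fix a client and drop its index. Let $w_m$ be the noise in transition $m$, and put
$$g_m=\frac{\eta z_m}{1+\eta\|z_m\|^2},\qquad P_m=I-z_mg_m^\top,\qquad\Phi_m=P_m\cdots P_1,\qquad\Phi_0=I,\qquad\Pi=\Phi_L.$$
The pass (11) maps the error $E=\Theta-\Theta^{(j)}$ to $E\Pi+\Xi$, where
$$\Xi=\sum_mw_m\,g_m^\top\Phi_{m-1}.$$
Because the pass runs backwards, the coefficient of $w_m$ depends only on $z_1,\dots,z_m$.

Each $P_m$ is symmetric with $0\preceq P_m\preceq I$, and $I-P_m^2=(2/\eta+\|z_m\|^2)g_mg_m^\top$. Define
$$Y=\tfrac12(I-\Pi^\top\Pi),\qquad J=I-\tfrac12(\Pi+\Pi^\top).$$
Telescoping gives $2Y=\sum_m\Phi_{m-1}^\top(I-P_m^2)\Phi_{m-1}$. Expanding gives $2J=2Y+(I-\Pi)^\top(I-\Pi)$. It follows that
$$\sum_m\Phi_{m-1}^\top g_mg_m^\top\Phi_{m-1}\preceq\eta Y,\qquad0\preceq Y\preceq J\preceq2I,\qquad\|(I-\Pi)h\|^2\le2h^\top Jh. \tag{19}$$

*Step 2: $\mathbb EY\succeq\mu I$ with $\mu=1/(2048\chi)$.* Fix a unit vector $v$. Put $v_m=\Phi_mv$ and $\beta=1-\mathbb E\|v_L\|^2=2v^\top(\mathbb EY)v$. If $\beta>1/8$ there is nothing to prove, so assume $\beta\le1/8$. Since $I-P_m^2\succeq I-P_m$,
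$$\beta\ge\sum_m\mathbb E\,\frac{\eta\langle z_m,v_{m-1}\rangle^2}{1+\eta\|z_m\|^2}.$$
Consider three events.

- The event $|\langle z_m,v_{m-1}\rangle|\ge\|v_{m-1}\|/4$ fails with probability at most $1/4$. Indeed, given $z_1,\dots,z_{m-1}$, the vector $z_m$ is Gaussian with covariance at least $I$.
- The event $\|v_{m-1}\|^2\ge1/2$ fails with probability at most $2\beta\le1/4$. This follows from Markov's inequality and $\|v_L\|\le\|v_{m-1}\|\le1$.
- The event $\eta\|z_m\|^2\le1$ has failure probability, averaged over $m$, at most $\frac\eta T\sum_t\operatorname{tr}\Sigma_t\le1/4$.

When all three hold, the $m$-th summand is at least $\eta/64$. Hence $\beta\ge\eta L/256=2\mu$.

*Step 3: averaging.* Restore the client index, and put $\alpha_j=N_j/\bar N$. From now on let $Y,J,\Pi,\Xi$ denote the $\alpha$-weighted averages of $Y_j,J_j,\Pi_j,\Xi_j$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), applied after whitening. It says that a sum $S$ of independent $d\times d$ matrices between $0$ and $\varrho I$, with $\mathbb ES\succeq\mu I$, satisfies $\frac12\mathbb ES\preceq S\preceq2\mathbb ES$ except with probability $2de^{-\mu/(8\varrho)}$.

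Take $\varrho=2\max_j\alpha_j$. The hypothesis on $\bar N/\max_jN_j$ gives, with probability at least $1-\delta/2$,
$$Y\succeq\tfrac\mu2I,\qquad\tfrac\mu2I\preceq\tfrac12\mathbb EJ\preceq J\preceq2\,\mathbb EJ. \tag{20}$$
On this event, convexity gives $\|\Pi\|^2\le\|\sum_j\alpha_j\Pi_j^\top\Pi_j\|\le1-\mu$. The server iteration therefore has a unique fixed point $\bar\Theta_\infty$, and
$$\bar\Theta_R-\bar\Theta_\infty=(\bar\Theta_0-\bar\Theta_\infty)\Pi^R. \tag{21}$$

*Step 4: the fixed point.* For a unit vector $v$, put $h=(I-\Pi)^{-1}v$. The fixed-point equation gives
$$(\bar\Theta_\infty-\Theta^{(i)})v=\sum_j\alpha_j(\Theta^{(j)}-\Theta^{(i)})(I-\Pi_j)h+\Xi h.$$
We have $h^\top Jh=h^\top v\le\|h\|\le(2h^\top Jh/\mu)^{1/2}$. Thus $h^\top Jh\le2/\mu$ and $h^\top(\mathbb EJ)h\le4/\mu$.

Assumption 1 gives $\|\Theta^{(j)}-\Theta^{(i)}\|\le\sqrt2\epsilon$. By (19) and concavity of the square root, the first term has norm at most $2\epsilon(h^\top Jh)^{1/2}\le C\epsilon\sqrt\chi$.

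For the second term, fix $a\in\mathcal N_n$ and $u\in\mathcal N_d$, and put $h_0=(\mathbb EJ)^{-1/2}u$. Order the transitions by client and then by $m$. By Step 1, $a^\top\Xi h_0$ is a sum of conditionally centered Gaussians. By (19), on the event (20) their conditional variances sum to at most
$$\bar\sigma^2\sum_j\alpha_j^2\eta_j\,h_0^\top J_jh_0=\frac{\bar\sigma^2\,h_0^\top Jh_0}{4\chi\bar NT}\le\frac{\bar\sigma^2}{2\chi\bar NT}.$$
Apply Lemma 8 and a union bound over both nets. Outside a further event of probability $\delta/2$,
$$\|\Xi(\mathbb EJ)^{-1/2}\|\le C\bar\sigma\sqrt{\frac{d+\log(1/\delta)}{\chi\bar NT}}.$$
Multiplying by $\|(\mathbb EJ)^{1/2}h\|\le C\sqrt\chi$ bounds $\|\Xi h\|$ uniformly in $v$. Combining the two terms with (21) and the triangle inequality proves the theorem. ∎
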